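# Convexity of Distributional Parity from a Single Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kwegyir-Aggrey et al. that Distributional Parity, the gap between two groups' classification rates averaged over all thresholds, is convex under geometric repair. By pairing the groups according to rank before any repair is applied, we write this gap as an average of absolute values of affine functions of the repair parameter. The resulting proof takes a few lines and requires neither optimal transport nor differentiation. It treats positive, true positive, and false positive rates together, and it holds for arbitrary score distributions and every order-preserving repair. On a finite sample, the same formula identifies the best repair parameter as a weighted median.

## 1 Introduction

A classifier obtained by thresholding a score may be fair at one threshold and unfair at the next. Kwegyir-Aggrey et al. [7] address this by averaging a group disparity over all thresholds. They reduce the average with geometric repair [5], which moves each score a fraction $\lambda$ of the way toward a fully repaired score. Their main theorem [7, Theorem 4.1] states that the average disparity is convex in $\lambda$, and the guarantee for their post-processing algorithm rests on it.

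The argument in [7] describes the repaired distributions as Wasserstein barycenters, reparametrizes a geodesic, changes variables, and differentiates twice using Dirac deltas. Along the way it asserts that the signed disparity at each fixed threshold has zero second derivative in $\lambda$, which fails in general (Example 6.1). This raises a question: *Is there an elementary reason for the average to be convex, even though the disparities being averaged are not?*

**Our Work.** The reason is that repair never reverses the order of two members of a group, so one pairing of the groups by rank serves for every $\lambda$. From this we obtain the following. **(1)** We give a short, self-contained proof of the convexity theorem, without its continuity assumption (Theorem 4.1, proved in Appendix A.1). **(2)** We compute an optimal $\lambda$ on a sample exactly, by sorting (Corollary 5.1). **(3)** We show by example that neither averaging nor order preservation can be omitted. The tools are classical, and Section 7 credits their sources.

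## 2 Background

Let $X$ be a random feature vector, $G\in\{a,b\}$ a protected attribute, and $Y\in\{0,1\}$ a label. Write $\rho_g=\Pr[G=g]$. A *regressor* is a measurable function $f(x,g)$ with values in $[0,1]$, and $\mu_g$ is the law of the score $f(X,G)$ given $G=g$.

**Quantiles.** For a probability measure $\nu$ on $[0,1]$ and $s,u\in[0,1]$, let

$$F_\nu(s)=\nu([0,s]),\qquad F_\nu^{-1}(u)=\min\{s\in[0,1]:F_\nu(s)\ge u\}.$$

The minimum exists because $F_\nu$ is right-continuous and $F_\nu(1)=1$. Both functions are nondecreasing, and

$$F_\nu^{-1}(u)\le s\iff u\le F_\nu(s).\tag{1}$$

**A Note on Assumptions.** The score distributions in [7] are absolutely continuous. Ours are arbitrary. We need only that the events we condition on have positive probability, so that the rates below are defined.

## 3 Fairness Averaged over Thresholds

The metrics in $\Gamma=\{\mathrm{PR},\mathrm{TPR},\mathrm{FPR}\}$ differ only in whom they count. For $\gamma\in\Gamma$, the rate of a regressor $h$ on group $g$ at threshold $\tau$ is

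$$\gamma_g(\tau;h)=\Pr[h(X,G)\ge\tau\mid E_g],\qquad
E_g=\begin{cases}\{G=g\}&\text{if }\gamma=\mathrm{PR},\\ \{G=g,\ Y=1\}&\text{if }\gamma=\mathrm{TPR},\\ \{G=g,\ Y=0\}&\text{if }\gamma=\mathrm{FPR}.\end{cases}$$

**Definition 3.1 (Distributional Parity [7]).** The *Distributional Parity gap* of $h$ is

$$\mathcal U_\gamma(h)=\int_0^1|\gamma_a(\tau;h)-\gamma_b(\tau;h)|\,d\tau .$$

The events $E_g$ do not depend on $h$. This is the only property of the three metrics that our proof uses.

## 4 Convexity under Geometric Repair

We first define the repair and state the theorem, and then explain why it holds.

### 4.1 Defining the Repair

**Definition 4.1 (Order-Preserving Repair).** Given a regressor $f$ and nondecreasing maps $T_a,T_b:[0,1]\to[0,1]$, set

$$f_\lambda(x,g)=(1-\lambda)f(x,g)+\lambda T_g(f(x,g)),\qquad\lambda\in[0,1].$$

*Geometric repair* is the case

$$T_g=\big(\rho_aF_{\mu_a}^{-1}+\rho_bF_{\mu_b}^{-1}\big)\circ F_{\mu_g}.\tag{2}$$

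The maps in (2) take values in $[0,1]$, and they are nondecreasing because they are compositions of nondecreasing maps. The next statement therefore contains [7, Theorem 4.1].

**Theorem 4.1.** *For every regressor $f$, every order-preserving repair of $f$, and every $\gamma\in\Gamma$, the function $\lambda\mapsto\mathcal U_\gamma(f_\lambda)$ is convex on $[0,1]$.*

Sums of these functions, such as the Equalized Odds objective $\mathcal U_{\mathrm{TPR}}+\mathcal U_{\mathrm{FPR}}$, are then convex too.

**Remark 4.1.** Formula (2) is the repair used in the convexity proof and the algorithms of [7]. That paper also describes the fully repaired regressor as a minimizer of $\mathbb E|h-f|$ subject to $\mathcal U_{\mathrm{PR}}(h)=0$. The two descriptions are not equivalent: for non-atomic scores, (2) solves the problem with squared loss [2, 9]. Theorem 4.1 covers (2) and every order-preserving $\ell_1$ minimizer. For other $\ell_1$ minimizers, convexity can be false (Example 6.2).

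### 4.2 How Ranks Give Convexity

Let $Q_g$ be the quantile function of the *unrepaired* score $f(X,G)$ given $E_g$. A member of $E_g$ at rank $u\in[0,1]$ starts with score $Q_g(u)$, and after repair has score

$$Z_{g,\lambda}(u)=(1-\lambda)Q_g(u)+\lambda T_g(Q_g(u)).\tag{3}$$

This expression is nondecreasing in $u$ and affine in $\lambda$. The first property implies that the disparity at a threshold is the fraction of equal-rank pairs that the threshold separates. A uniform threshold separates two scores with probability equal to their distance, so

$$\mathcal U_\gamma(f_\lambda)=\int_0^1|Z_{a,\lambda}(u)-Z_{b,\lambda}(u)|\,du.\tag{4}$$

The second property makes the integrand convex in $\lambda$. Appendix A.1 gives this argument in full.

## 5 An Exact Algorithm for the Repair Parameter

Because atoms are allowed, Theorem 4.1 and (4) apply to the empirical distribution of a labeled sample. The maps $T_g$ may be any nondecreasing ones, including plug-in estimates of (2). The integral then becomes a finite sum that can be minimized directly.

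> **Algorithm 1: Repair by Weighted Median**
>
> **Input:** a metric $\gamma$, maps $T_a,T_b$, and $n$ scored and labeled points, of which $n_g\ge1$ lie in $E_g$.
>
> 1. Sort the scores in each $E_g$. The $i$-th smallest is the value of $Q_g$ on $((i-1)/n_g,\ i/n_g]$.
> 2. Cut $(0,1]$ at all multiples of $1/n_a$ and $1/n_b$. For the $j$-th cell, record its length $w_j$ and the constant values $d_j=Q_a-Q_b$ and $e_j=T_a(Q_a)-T_b(Q_b)$.
> 3. For each $j$ with $d_j\ne e_j$, give the point $r_j=d_j/(d_j-e_j)$ the weight $c_j=w_j|d_j-e_j|$.
>
> **Output:** a weighted median of the $r_j$, clipped to $[0,1]$, or $0$ if there are no such points.

**Corollary 5.1.** *Algorithm 1 returns a minimizer of the empirical gap $\mathcal U_\gamma(f_\lambda)$ over $[0,1]$. It uses $O(n\log n)$ arithmetic operations and comparisons, and $O(n)$ evaluations of the maps $T_g$.*

## 6 Examples

Two examples mark the limits of Theorem 4.1. Its proof depends on neither.

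**Example 6.1 (Averaging Is Needed).** Let $\rho_a=2/3$, and let $\mu_a$ and $\mu_b$ be uniform on $[0,\frac14]$ and $[\frac34,1]$. Geometric repair shifts group $a$ up by $\lambda/4$ and group $b$ down by $\lambda/2$. At any fixed $\tau\in(\frac14,\frac34)$, the disparity in positive rates is $1$ for all small $\lambda$ and is $0$ at $\lambda=1$. It is therefore not convex, and the signed disparity is not affine, contrary to the computation in [7, Appendix B.5]. The average over all thresholds is nevertheless $\frac34(1-\lambda)$.

**Example 6.2 (Order Preservation Is Needed).** Let $\rho_a>\rho_b$ and $f(x,g)=x=\Pr[Y=1\mid X=x,G=g]$. Fix $0\le\varepsilon<\frac14$. Scores in group $b$ are uniform on three blocks of width $\varepsilon$ starting at $0,\frac14,\frac12$, where the blocks are equal point masses if $\varepsilon=0$. Scores in group $a$ have the same law shifted up by $\frac14$.

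Let $h$ leave group $a$ unchanged and raise the three blocks of group $b$ by $\frac14,\frac12,0$, respectively. Then $\mathcal U_{\mathrm{PR}}(h)=0$ and $\mathbb E|h-f|=\rho_b/4$. This risk is minimal. Indeed, a regressor with zero gap has the same mean $m$ in both groups. Writing $m_g$ for the mean of $\mu_g$, its risk is at least $\rho_a|m-m_a|+\rho_b|m-m_b|\ge\rho_b/4$.

Now put $h_\lambda=(1-\lambda)f+\lambda h$ and take $\varepsilon=0$. Given $Y=1$, group $a$ has scores $\frac14,\frac12,\frac34$ with probabilities $\frac16,\frac13,\frac12$. Group $b$ has scores $\frac14+\frac\lambda2$ and $\frac12$ with probabilities $\frac13$ and $\frac23$. The true positive rates agree outside $(\frac14,\frac34]$, and inside we have:

| $\lambda$ | Disparity on $(\frac14,\frac12]$ | Disparity on $(\frac12,\frac34]$ | $\mathcal U_{\mathrm{TPR}}(h_\lambda)$ |
|---|---|---|---|
| $0$ | $1/6$ | $1/2$ | $1/6$ |
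| $1/2$ | $1/6$ | $1/2$ | $1/6$ |
| $1$ | $1/6$ | $1/6$ | $1/12$ |

Convexity would require the middle value to be at most $1/8$. As $\varepsilon\to0$, the rates for each $\lambda$ converge at all but finitely many thresholds. By dominated convergence, the violation persists for small $\varepsilon>0$, where both score distributions are absolutely continuous.

## 7 Discussion and Related Work

We have shown that convexity of Distributional Parity follows from two features of geometric repair: it preserves order within groups, and it is affine in $\lambda$. The theorem is due to Kwegyir-Aggrey et al. [7], and theirs is the only earlier argument for it that we know. Geometric repair originates with Feldman et al. [5], who define it by interpolating quantile functions. Chzhen and Schreuder [3] study this interpolation for Demographic Parity and point out that it preserves order. Moslemi and Milani [11] apply it to true and false positive rates, and search over $\lambda$ for lack of a closed form. Equation (4) supplies one.

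Pairing by rank and computing an area in two ways is the classical method for evaluating the Wasserstein-1 distance on the line [4, 12]. That distance was linked to threshold-averaged disparities by Jiang et al. [6] for positive rates, and by Miroshnikov et al. [10] and Becker et al. [1] for label-conditional rates. Convexity of transport costs along one-dimensional geodesics is also known (see, e.g., [8, Section 5]).

One could assemble Theorem 4.1 from those results after checking that the label-conditional laws move along geodesics. Our contribution is the direct argument, which also bypasses that assembly. It never shows that a coupling is optimal, that a curve is a geodesic, or that (3) is the quantile function of the repaired law.

## A Proofs

### A.1 Proof of Theorem 4.1

**Theorem 4.1.** *For every regressor $f$, every order-preserving repair of $f$, and every $\gamma\in\Gamma$, the function $\lambda\mapsto\mathcal U_\gamma(f_\lambda)$ is convex on $[0,1]$.*

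*Proof.* Let $Q_g$ be the quantile function of $f(X,G)$ given $E_g$, and let $Z_{g,\lambda}=(1-\lambda)Q_g+\lambda\,T_g\circ Q_g$. If $u$ is uniform on $[0,1]$, then by (1), $Q_g(u)$ has the law of $f(X,G)$ given $E_g$. Hence $Z_{g,\lambda}(u)$ has the law of $f_\lambda(X,G)$ given $E_g$, and $\gamma_g(\tau;f_\lambda)$ is the length of the set

$$\{u\in[0,1]:Z_{g,\lambda}(u)\ge\tau\}.$$

Since $Z_{g,\lambda}$ is nondecreasing, this set is a final segment of $[0,1]$, possibly empty. The sets for $a$ and $b$ are therefore nested, which gives

$$|\gamma_a(\tau;f_\lambda)-\gamma_b(\tau;f_\lambda)|=\int_0^1\big|\mathbf 1\{Z_{a,\lambda}(u)\ge\tau\}-\mathbf 1\{Z_{b,\lambda}(u)\ge\tau\}\big|\,du .$$

As a function of $\tau$, the integrand is the indicator of the half-open interval between $Z_{a,\lambda}(u)$ and $Z_{b,\lambda}(u)$, both of which lie in $[0,1]$. Integrating over $\tau\in[0,1]$ and exchanging the integrals by Tonelli's theorem, we get

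$$\mathcal U_\gamma(f_\lambda)=\int_0^1|Z_{a,\lambda}(u)-Z_{b,\lambda}(u)|\,du .$$

For each $u$, the integrand is the absolute value of an affine function of $\lambda$. It is therefore convex in $\lambda$, and so is its integral. $\square$

### A.2 Proof of Corollary 5.1

**Corollary 5.1.** *Algorithm 1 returns a minimizer of the empirical gap $\mathcal U_\gamma(f_\lambda)$ over $[0,1]$. It uses $O(n\log n)$ arithmetic operations and comparisons, and $O(n)$ evaluations of the maps $T_g$.*

*Proof.* Applying (4) to the empirical distribution gives, for $\lambda\in[0,1]$,

$$\mathcal U_\gamma(f_\lambda)=\sum_jw_j|(1-\lambda)d_j+\lambda e_j|=\sum_{j:\,d_j=e_j}w_j|d_j|+\sum_{j:\,d_j\ne e_j}c_j|\lambda-r_j|.$$

If the last sum is empty, every $\lambda$ is optimal. Otherwise, let $r$ be a weighted median, meaning that at most half the total weight lies strictly on each side of $r$.

The right-hand side is continuous and piecewise affine on $\mathbb R$. Away from the $r_j$, its slope is the weight to the left of $\lambda$ minus the weight to the right. It is thus nonincreasing before $r$ and nondecreasing after $r$, so the point of $[0,1]$ nearest to $r$ is optimal.

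There are at most $n$ cells. Sorting the scores, the cut points, and the $r_j$ gives the stated cost. $\square$
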